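# Long Local Passes and Server-Side Stepsizes: Tight Rates for Federated Averaging Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed by Nastya, the variant of Federated Averaging with shuffled local passes, client sampling and a server stepsize. The main theorem of Malinovsky, Mishchenko and Richtárik (2022) requires a client stepsize of order $1/(nL)$, where $n$ is the local dataset size and $L$ is the smoothness constant. Under the same assumptions, we allow client stepsizes up to $1/L$ and server stepsizes of order $n/L$ when the data are reshuffled in every round. The resulting strongly convex complexity is never worse than theirs, and it can be smaller by a factor of order $n$. We prove a lower bound, valid for every pair of constant stepsizes, that matches it up to one logarithm. For convex objectives our bounds match up to constants. There we also show that a single shuffle is enough if the number of rounds does not exceed the number of clients. Our lower bounds further settle the complexity of FedRR and close a gap in the recent theory of Local SGD.

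## 1 Introduction

Much of the data used to train machine learning models is produced on phones, in hospitals and inside companies, and cannot be gathered in one place. The cost of training on such data is often dominated by the number of times its owners must communicate.

### 1.1 Federated learning

Federated Averaging (FedAvg; McMahan et al., 2017) tries to reduce this number by letting each client take many steps between two communications. This can only work if those steps together travel farther than one gradient step. We ask when they can do so safely.

### 1.2 Problem formulation

There are $M$ clients with $n$ training examples each, and the goal is to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x):=\frac1n\sum_{i=1}^n f_m^i(x).\tag{1}$$

We study the strongly convex and convex regimes.

### 1.3 Ingredients of the method and earlier work

**Partial participation.** Only a random cohort of $C$ clients works in each round. Malinovsky et al. (2022) and Horváth et al. (2022) combine this with local shuffling. Malinovsky et al. (2023) shuffle the clients too. Their result for client stepsizes up to $1/L$ needs every $f_m^i$ to be strongly convex.

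**Local training.** For Local SGD with independent samples of uniformly bounded variance, Patel et al. (2025, 2026) show that local steps help when the clients have similar curvature. The 2026 paper gives nearly matching convex upper and lower bounds for full participation and plain averaging. Its bounds differ in their dependence on gradient heterogeneity.

**Data shuffling.** With merely convex losses, the analysis of Random Reshuffling by Mishchenko et al. (2020) needs stepsizes of order $1/(nL)$. Liu (2026) removed this restriction on a single node and proved matching lower bounds. Chen and Zhang (2026) treated the last iterate. In the federated setting, FedRR (Mishchenko et al., 2021) allows stepsize $1/L$ if every $f_m^i$ is strongly convex. Yun et al. (2022) give upper and lower bounds for local reshuffling that differ by powers of the condition number.

**Server stepsizes.** The server may rescale the averaged update (Karimireddy et al., 2020). Nastya combines this with the other three ingredients. The survey of Emmanouilidis (2026) records no lower bound for Nastya and lists the tightness of the FedRR rate as open.

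**Other techniques.** Control variates and momentum lead to different algorithms, which can be faster. Our lower bounds do not apply to them.

## 2 Summary of Contributions

Let $\gamma$ and $\eta$ be the client and server stepsizes, and let $x_*$ minimize $f$. We write

$$h:=\gamma n,\qquad B:=\|x_0-x_*\|,\qquad p:=\frac{M-C}{C\max\{M-1,1\}}\in[0,1],$$

and call $h$ the *length* of a local pass. For $\mu$-strongly convex $f$, let $\kappa:=L/\mu$. Theorem 1 of Malinovsky et al. (2022) states that if $h\le\eta\le\frac1{16L}$, then

$$\mathbb E\|x_T-x_*\|^2\le\Big(1-\frac{\eta\mu}2\Big)^TB^2+\frac{5h^2L}{\mu}\Big(\nu^2+\frac{\sigma_*^2}{n}\Big)+\frac{8\eta p\sigma_*^2}{\mu}.\tag{2}$$

Here $\sigma_*^2$ and $\nu^2$ are variances at the optimum, defined in Section 3. In this range of stepsizes, a whole pass is shorter than one gradient step of size $1/L$.

> Our aim is a theory that covers long passes too, and that no choice of constant stepsizes can improve.

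**Table 1.** Rounds needed for $\mathbb E\|x_T-x_*\|^2\le\varepsilon$, without constants and logarithms. Here $X=\nu^2/(\mu^2\varepsilon)$, and $\ell\in[\mu,L]$ is defined in (3).

| Method | Strongly convex | Largest $\gamma$ | Rounds | Reference |
|---|---|---|---|---|
| FedRR | every $f_m^i$ | $1/L$ | $1+\frac\kappa n+\sqrt{\kappa X}$ | Mishchenko et al. (2021) |
| Nastya | $f$ | $1/(16nL)$ | $\kappa+\frac{p\sigma_*^2}{\mu^2\varepsilon}$ | Malinovsky et al. (2022) |
| FedRR | $f$ | $1/L$ | $\frac\kappa n+\frac\ell\mu+\min\{X,\sqrt{\kappa X}\}$ | **This paper (tight)** |
| Nastya | $f$ | $1/L$ | $\min\{\kappa+\frac{p\sigma_*^2}{\mu^2\varepsilon},\ \frac\kappa n+\frac\ell\mu+X\}$ | **This paper (tight)** |

- **All stable stepsizes.** Theorem 1 improves each term of (2) and extends the guarantee to all $\gamma\le1/L$ and $\eta\le\frac12\max\{h,\frac1{2L}\}$. It needs no new assumption. Up to constants, this is the whole region in which the method is stable.

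- **Fewer rounds.** The term $\kappa$ can drop to $\kappa/n$, even with one client per round and with no strongly convex client.

- **Matching lower bounds.** Theorem 3 shows that the last two rows of Table 1 cannot be improved. Comparing them tells us how much a server stepsize saves.

- **Long passes with a single shuffle.** In the convex regime, reusing one permutation costs at most an additive term that vanishes as the total number of examples $nM$ grows (Theorem 2).

## 3 Preliminaries

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.1 Convexity and smoothness

A function $\phi$ is $L$-smooth if $\nabla\phi$ is $L$-Lipschitz. It is $\mu$-strongly convex if $\phi-\frac\mu2\|\cdot\|^2$ is convex.

**Assumption 1.** Every $f_m^i$ is convex and $L$-smooth, and $f$ attains its minimum $f_*$ at a point $x_*$.

### 3.2 Measures of data heterogeneity

**Definition 1 (Variances at the optimum).** Set

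$$\sigma_*^2:=\frac1M\sum_m\|\nabla f_m(x_*)\|^2,\qquad s_*^2:=\frac1{Mn}\sum_{m,i}\|\nabla f_m^i(x_*)-\nabla f_m(x_*)\|^2,\qquad \nu^2:=\sigma_*^2+\frac{s_*^2}n.$$

**Definition 2 (Curvature dissimilarity).** Let $\delta\ge0$ be the smallest number such that, for all $m$ and $x$,

$$\|\nabla f_m(x)-\nabla f_m(x_*)-\nabla f(x)\|\le\delta\|x-x_*\|.$$

This is the usual second-order heterogeneity with one point fixed at $x_*$. It imposes no restriction, since Assumption 1 gives $\delta\le 2L$. For $\mu$-strongly convex $f$, we put

$$\ell:=\begin{cases}\mu&\text{if every }f_m\text{ is }\mu\text{-strongly convex},\\ \min\{L,\ \mu+\delta^2/\mu\}&\text{otherwise.}\end{cases}\tag{3}$$

We use the following fact both for clients and for data points.

**Lemma 1 (Mishchenko et al., 2020).** Draw $k$ vectors uniformly without replacement from $n\ge2$ vectors with mean $\bar X$ and population variance $\sigma^2$. Their average has mean $\bar X$ and variance $\frac{n-k}{k(n-1)}\sigma^2$.

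## 4 The Nastya Algorithm

We analyze the method of Malinovsky et al. (2022) without changes.

**Algorithm 1.** For $t=0,1,\dots,T-1$:

1. The server draws a uniformly random set $S_t$ of $C$ clients and sends them $x_t$.
2. Each $m\in S_t$ sets $x_{t,m}^0=x_t$ and follows a permutation $(\pi_m^0,\dots,\pi_m^{n-1})$ of its data:
$$x_{t,m}^{i+1}=x_{t,m}^i-\gamma\nabla f_m^{\pi_m^i}(x_{t,m}^i),\qquad i=0,\dots,n-1.$$
3. Each $m\in S_t$ returns $g_{t,m}=(x_t-x_{t,m}^n)/h$.
4. The server sets $x_{t+1}=x_t-\frac\eta C\sum_{m\in S_t}g_{t,m}$.

Permutations are uniform and independent across clients. Under **Random Reshuffling (RR)** they are redrawn in each round. Under **Shuffle-Once (SO)** they are drawn once and kept. The case $\eta=h$, $C=M$ is FedRR.

## 5 Warm-up: Why a Long Pass Can Work

This section gives intuition only. Exchange two entries of a permutation. Gradient steps on smooth convex losses are nonexpansive, so the trajectory changes by the size of a few steps, however long the pass is. The current iterate is therefore nearly independent of the next data point, and the resulting bias is comparable to the variance of SGD.

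This coupling comes from Nagaraj et al. (2019) and Sherman et al. (2021), and rests on algorithmic stability (Hardt et al., 2016). That one node can use stepsizes of order $1/L$, with the noise measured only at the optimum, is due to Liu (2026).

### 5.1 From one node to many

Three further issues arise in problem (1).

First, a client moves away from $x_*$ even if it starts there. We remove the shift $-h\nabla f_m(x_*)$, which averages to zero over clients, and bound what remains by the progress made during the pass.

Second, this progress is measured in the client's own loss. We show that it also counts as progress on $f$ during an initial portion of length about $1/\ell$.

Third, under SO the point $x_t$ depends on the permutations. However, each client has average weight $1/M$ in the server update. An exchange repeated over $T$ rounds is thus amplified only by a factor of about $1+T/M$.

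## 6 Theory

All proofs are in the appendix.

**Theorem 1 (Strongly convex regime).** Let Assumption 1 hold and let $f$ be $\mu$-strongly convex.

(i) If $h\le\frac1{2L}$ and $\eta\le\frac1{2L}$, then under RR or SO,
$$\mathbb E\|x_T-x_*\|^2\le(1-\eta\mu)^TB^2+\frac{2h^2L\nu^2}{3\mu}+\frac{3\eta p\sigma_*^2}{\mu}.$$

(ii) If $\gamma\le\frac1L$ and $\eta\le\frac h{1+p}$, then under RR,
$$\mathbb E\|x_T-x_*\|^2\le(1-c_1\eta\mu_h)^TB^2+c_2\frac{h\nu^2}{\mu_h},\qquad\mu_h:=\frac{\mu}{\max\{1,h\ell\}},$$
where $c_1,c_2>0$ are absolute constants.

Part (i) refines (2), and part (ii) is the main new statement. For $1/L\le h\le1/\ell$, the error floor in (ii) is smaller in order than the drift term of (2) by the factor $hL$. The same gain holds over the FedRR bound and over the small-server-stepsize theorem of Malinovsky et al. (2022), both of which need strongly convex losses.

**Corollary 1.** Let $\varepsilon\le B^2$. Under RR with suitable stepsizes, $\mathbb E\|x_t-x_*\|^2\le\varepsilon$ in every round after the first $O(\mathcal T\log(3B^2/\varepsilon))$, where

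$$\mathcal T:=\min\Big\{\kappa+\frac{p\sigma_*^2}{\mu^2\varepsilon},\ \ \frac\kappa n+\frac\ell\mu+\frac{\nu^2}{\mu^2\varepsilon}\Big\}.\tag{4}$$

For FedRR, the same holds with $\mathcal T$ replaced by

$$\mathcal T_0:=\frac\kappa n+\frac\ell\mu+\min\Big\{\frac{\nu^2}{\mu^2\varepsilon},\ \frac{\sqrt\kappa\,\nu}{\mu\sqrt\varepsilon}\Big\}.\tag{5}$$

The first entry of (4) is what (2) gives. The second is of order $\kappa/n$ when $\ell\lesssim L/n$ and $\nu^2\lesssim L\mu\varepsilon/n$.

### 6.1 Convex regime

We use the two averages

$$\bar x_T:=\frac1T\sum_{t<T}x_t,\qquad \hat x_T:=\frac1{TCn}\sum_{t<T}\sum_{m\in S_t}\sum_{i<n}x_{t,m}^i.$$

To form $\hat x_T$, each participating client uploads one extra vector.

**Theorem 2 (Convex regime).** Let Assumption 1 hold.

(i) If $h\le\frac1{2L}$ and $\eta\le\frac1{2L}$, then under RR or SO,
$$\mathbb Ef(\bar x_T)-f_*\le\frac{B^2}{2\eta T}+\frac{h^2L\nu^2}3+\frac32\eta p\sigma_*^2.$$

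(ii) Let $K=1$ under RR and $K=3(1+T/M)$ under SO. If $\gamma\le\frac1{KL}$ and $\eta\le\frac h{1+p}$, then
$$\mathbb Ef(\hat x_T)-f_*\lesssim(1+h^2\delta^2T)\Big(\frac{B^2}{\eta T}+h\nu_K^2\Big),\qquad\nu_K^2:=\sigma_*^2+\frac{Ks_*^2}n.$$

In (i), take $h$ small and $\eta=\min\{\frac1{2L},\frac B{\sigma_*\sqrt{pT}}\}$. In (ii), take $\eta=\frac h{1+p}$ and $h=\min\{\frac n{KL},\frac1{\delta\sqrt T},\frac B{\nu_K\sqrt T}\}$. Under RR, the better choice has error $O(\mathcal E)$, where

$$\mathcal E:=\min\Big\{\frac{LB^2}T+\frac{\sqrt p\,\sigma_*B}{\sqrt T},\ \ \frac{LB^2}{nT}+\frac{\delta B^2+\nu B}{\sqrt T}\Big\}.\tag{6}$$

**Shuffling once.** Under SO, the second entry of (6) gains the terms $\frac{LB^2}{nM}+\frac{s_*B}{\sqrt{nM}}$. They do not change its order when $T\le M$.

**Comparison with existing rates.** The second entry of (6) has the same form as a bound of Patel et al. (2026) for Local SGD. Theorem 2 obtains it without replacement, for any cohort size, and with the variance measured only at $x_*$. For $M=1$, $\eta=h$ and RR, it recovers the rate of Liu (2026).

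**Limitations.** Our constants for long passes are large: the proof gives $c_1=1/4000$ and $c_2=1.06\cdot10^6$. We do not know whether Theorem 1(ii) holds under SO, and we do not treat non-convex losses.

## 7 Benefits and Limits of the Server Stepsize

Fix even $M$ and $n$, a cohort size $C$, and numbers $L\ge16\mu>0$, $B>0$ and $\delta,\sigma_*,s_*\ge0$. Let $\mathcal F$ consist of all problems and starting points that satisfy Assumption 1, have $\mu$-strongly convex $f$, and whose initial distance and heterogeneity measures are at most these numbers. In this section, $\ell=\min\{L,\mu+\delta^2/\mu\}$.

An *averaged output* is a convex combination, with fixed weights, of $x_0,\dots,x_T$ and the points $\frac1C\sum_{m\in S_t}x^i_{t,m}$ for $t<T$, $i<n$. Examples are $x_T$, $\bar x_T$ and $\hat x_T$.

**Theorem 3 (Lower bound).** Consider RR or SO, and let $T\ge1$ and $0<\varepsilon<B^2/16$. Suppose that one of the following holds.

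- (A) The stepsizes $\gamma,\eta>0$ are arbitrary, and $\mathbb E\|x_t-x_*\|^2\le\varepsilon$ on all of $\mathcal F$ for both $t=T$ and $t=T+1$.
- (B) We have $\gamma\le1/L$ and $\eta\le\max\{h,1/L\}$, and some averaged output $z$ satisfies $\mathbb E\|z-x_*\|^2\le\varepsilon$ on all of $\mathcal F$.

Then $T\gtrsim\mathcal T$. If $\eta=h$, then also $T\gtrsim\mathcal T_0$.

For $\delta=0$, the proof uses only $\mu$-strongly convex losses. The bounds with $\ell=\mu$ therefore hold on that smaller class too, so Corollary 1 is tight in both cases of (3).

**Corollary 2.** Take stepsizes as in (B) and any averaged output $z$. Some convex problem with the given bounds $L,B,\delta,\sigma_*,s_*$ has $\mathbb Ef(z)-f_*\gtrsim\min\{LB^2,\mathcal E\}$. If $\eta=h$, some such problem with $\delta=0$ has

$$\mathbb Ef(z)-f_*\gtrsim\min\Big\{LB^2,\ \frac{\nu B}{\sqrt T},\ \frac{(L\nu^2B^4)^{1/3}}{T^{2/3}}\Big\}.\tag{7}$$

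**What the server stepsize saves.** With full participation, $\mathcal T_0/\mathcal T$ is of order $\max\{1,\nu/\sqrt{L\mu\varepsilon}\}$. Both complexities are tight, so up to a logarithm this is the worst-case gain from tuning $\eta$ separately.

**A consequence for Local SGD.** When $s_*=0$, the losses within each client of our example coincide, and the method is Local SGD with exact gradients. The lower bound of Patel et al. (2026) contains (7) with $\sigma_*^2/L$ in place of $\sigma_*B/\sqrt T$. Bound (7) raises this term to the one in their upper bounds.

# Appendix

## A Basic Facts and Notation

### A.1 Basic facts

Let $\phi$ be convex and $L$-smooth. The map $x\mapsto x-\gamma\nabla\phi(x)$ is nonexpansive for $\gamma\le2/L$. If also $\phi(0)=0$ and $\nabla\phi(0)=0$, we have the standard inequalities

$$\|\nabla\phi(x)\|^2\le2L\phi(x),\qquad\langle\nabla\phi(x),x\rangle\ge\phi(x)+\frac{\|\nabla\phi(x)\|^2}{2L}\ge\frac{\|\nabla\phi(x)\|^2}{L}.\tag{8}$$

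Smoothness and Young's inequality then give

$$\phi(x)\le\phi(y)+\frac{\|\nabla\phi(y)\|^2}{2L}+L\|x-y\|^2\le2\phi(y)+L\|x-y\|^2.\tag{9}$$

### A.2 Notation

Translate so that $x_*=0$. Write $\alpha:=\eta/h$ and $\|\cdot\|_{\rm rms}:=(\mathbb E\|\cdot\|^2)^{1/2}$. Define

$$D_m^j(x):=f_m^j(x)-f_m^j(0)-\langle\nabla f_m^j(0),x\rangle,\qquad D_m:=\frac1n\sum_jD_m^j,\qquad D:=\frac1M\sum_mD_m=f-f_*.$$

All these functions satisfy (8) and (9).

For the analysis, every client runs a pass in every round, and the server uses only those in $S_t$. Thus $S_t$ is independent of $x_t$ and of the passes of round $t$. Let $\omega$ collect all permutations and cohorts.

In Appendices A–C, **$m$ is a uniformly random client independent of $\omega$**, and $\mathbb E$ includes this choice. For round $t$, abbreviate $x=x_t$, $x^i=x_{t,m}^i$ and $\pi^i=\pi_m^i$, and put

$$b:=\nabla f_m(0),\qquad\xi_i:=\nabla f_m^{\pi^i}(0)-b,\qquad d_i:=\nabla D_m^{\pi^i}(x^i),\qquad\nabla_i:=b+\xi_i+d_i,$$

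$$\bar d:=\frac1n\sum_id_i,\qquad y^i:=\frac1M\sum_{m'}x_{t,m'}^i,\qquad r:=\|x\|_{\rm rms}.$$

Sums over steps run from $0$ to $n-1$ unless stated otherwise. We have $x^{i+1}=x^i-\gamma\nabla_i$. Since $\sum_i\xi_i=0$, we also have $g_{t,m}=b+\bar d$. Lemma 1, applied given $m$, yields

$$\mathbb E\Big\|\sum_{j<i}(b+\xi_j)\Big\|^2=i^2\sigma_*^2+\frac{i(n-i)}{\max\{n-1,1\}}s_*^2.\tag{10}$$

**Lemma 2 (Server step).** Under RR or SO,
$$\mathbb E\|x_{t+1}\|^2\le r^2-2\eta\,\mathbb E\langle x,\bar d\rangle+\eta^2\big(\sqrt p\,\sigma_*+\|\bar d\|_{\rm rms}\big)^2.$$

*Proof.* Expand the square. The cohort average of the vectors $b$ is independent of $x$. By Lemma 1, it has mean zero and second moment $p\sigma_*^2$. The cohort average of the vectors $\bar d$ has the same expected inner product with $x$ as $\bar d$. By Jensen's inequality, its second moment is at most $\mathbb E\|\bar d\|^2$. Minkowski's inequality finishes the proof. ∎

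## B Short Passes

### B.1 Proof of Theorems 1(i) and 2(i)

As in Mishchenko et al. (2020), we apply the sampling lemma only to gradients at the optimum. The argument is therefore valid under SO as well.

By smoothness, $\langle d_i,x-x^i\rangle\ge D_m^{\pi^i}(x)-D_m^{\pi^i}(x^i)-\frac L2\|x-x^i\|^2$. Adding (8) at the point $x^i$ gives

$$\langle d_i,x\rangle\ge D_m^{\pi^i}(x)+\frac{\|d_i\|^2}{2L}-\frac L2\|x-x^i\|^2.$$

Let $Q:=\frac1n\sum_i\mathbb E\|d_i\|^2\ge\mathbb E\|\bar d\|^2$. We have

$$\|x-x^i\|^2\le2\gamma^2\Big\|\sum_{j<i}(b+\xi_j)\Big\|^2+2\gamma^2i\sum_{j<i}\|d_j\|^2.$$

The average of (10) over $i$ is at most $\frac{n^2}3\sigma_*^2+\frac{n+1}6s_*^2\le\frac{n^2\nu^2}3$. Hence $\frac1n\sum_i\mathbb E\|x-x^i\|^2\le\frac23h^2\nu^2+h^2Q$.

Every permutation satisfies $\frac1n\sum_iD_m^{\pi^i}(x)=D_m(x)$. Using $hL\le\frac12$, we obtain

$$\mathbb E\langle x,\bar d\rangle\ge\mathbb ED(x)+\frac{3Q}{8L}-\frac{Lh^2\nu^2}3.$$

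The last term in Lemma 2 is at most $\eta^2(3p\sigma_*^2+\frac32Q)$. For $\eta\le\frac1{2L}$, the total coefficient of $Q$ is nonpositive, so

$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-2\eta\,\mathbb ED(x_t)+\tfrac23\eta Lh^2\nu^2+3\eta^2p\sigma_*^2.$$

For Theorem 1(i), use $2D(x_t)\ge\mu\|x_t\|^2$ and unroll. For Theorem 2(i), sum over $t$ and apply Jensen's inequality. ∎

## C Long Passes

Throughout this section, $\eta\le h/(1+p)$ and $\gamma\le1/(KL)$. We treat two settings together.

- **RR:** $K=1$, and $t$ is fixed or uniform on $\{0,\dots,T-1\}$.
- **SO:** $K\ge3(1+T/M)$, and $t$ is uniform on $\{0,\dots,T-1\}$.

A random $t$ is independent of $(\omega,m)$ and is included in $\mathbb E$. The proof of Lemma 2 is unchanged. Define the nonnegative numbers

$$U:=\Big(\gamma\sum_i\mathbb E\langle d_i,x^i\rangle\Big)^{1/2},\qquad N:=h\nu_K,\qquad Z:=U+N.$$

Here $U$ measures the progress of a pass and $N$ measures its noise. Note that $N^2=h^2\sigma_*^2+K\gamma^2ns_*^2$. By (8) and Minkowski's inequality,

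$$\gamma\sum_i\mathbb ED_m^{\pi^i}(x^i)\le U^2,\qquad\gamma^2\sum_i\mathbb E\|d_i\|^2\le\gamma LU^2,\qquad\gamma^2\sum_i\mathbb E\|\nabla_i\|^2\le Z^2.\tag{11}$$

### C.1 Decoupling the iterates from the next data point

**Lemma 3.** There are numbers $\theta_0,\dots,\theta_{n-1}\ge0$ with

$$\gamma s_*\sum_i\theta_i\le2NZ,\qquad\gamma L\sum_i\theta_i^2\le4Z^2,\tag{12}$$

such that, for all $j\le i<n$ and for $z=x^j$ or $z=y^j$,

$$|\mathbb E\langle\xi_i,z\rangle|\le s_*\theta_i,\tag{13}$$

$$\mathbb ED_m^{\pi^i}(z)\le2\,\mathbb ED_m(z)+L\theta_i^2,\qquad\mathbb ED_m(z)\le2\,\mathbb ED_m^{\pi^i}(z)+L\theta_i^2.\tag{14}$$

*Proof.* Fix $i$ and draw an independent uniform position $J\in\{0,\dots,n-1\}$. Obtain $\tilde\omega$ from $\omega$ by exchanging positions $i$ and $J$ in the permutation of client $m$. Under RR, do this in round $t$ only. A tilde marks quantities computed from $\tilde\omega$.

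The exchange preserves the uniform distribution, so $(\tilde\omega,t,m,J)$ has the same law as $(\omega,t,m,J)$. In particular, $\pi^i=\tilde\pi^J$ is uniform and independent of $(\tilde\omega,t,m)$. Therefore

$$\mathbb E\langle\xi_i,\tilde z\rangle=0,\qquad\mathbb ED_m^{\pi^i}(\tilde z)=\mathbb ED_m(\tilde z)=\mathbb ED_m(z).$$

Let $\Delta_i:=\max_{m',\,j\le i}\|x_{t,m'}^j-\tilde x_{t,m'}^j\|$ and $\theta_i:=\|\Delta_i\|_{\rm rms}$. Since $\|z-\tilde z\|\le\Delta_i$, Cauchy–Schwarz gives (13), and (9) gives (14).

It remains to prove (12). For a round $\tau$, let $v_{\tau,l}:=\nabla f_m^{\pi^l}(x_{\tau,m}^l)-b$, and set $G^2:=\gamma^2\sum_l\mathbb E\|v_{t,l}\|^2$. Since $v_{t,l}=\xi_l+d_l$, (11) gives

$$G\le\gamma\sqrt n\,s_*+\sqrt{\gamma L}\,U\le Z/\sqrt K.$$

We claim that $(\sum_i\theta_i^2)^{1/2}\le2KG\le2\sqrt KZ$. This implies (12), because $\gamma\sqrt{Kn}\,s_*\le N$ and $\gamma LK\le1$.

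Compare the two runs step by step. A step that uses the same loss in both runs does not increase their distance. A step $l$ of client $m$ that uses different losses increases it by at most $\gamma(\|v_{\tau,l}\|+\|\tilde v_{\tau,l}\|)$.

*Under RR*, we have $x_t=\tilde x_t$, and among the steps before $i$ only step $J$ can use different losses. Hence $\theta_i\le2\gamma\|v_{t,J}\|_{\rm rms}=2G/\sqrt n$, which proves the claim.

*Under SO*, we accumulate the perturbations over rounds, in the spirit of the single-node stability argument of Koren et al. (2022). Let

$$e_\tau:=\gamma\sum_{l\in\{i,J\}}\big(\|v_{\tau,l}\|+\|\tilde v_{\tau,l}\|\big).$$

The server update is $x_{\tau+1}=(1-\alpha)x_\tau+\frac\alpha C\sum_{m'\in S_\tau}x_{\tau,m'}^n$ with $\alpha\le1$. Therefore

$$\Delta_i\le e_t+\sum_{\tau<T}\frac{\mathbf 1\{m\in S_\tau\}}C\,e_\tau.$$

Write $\mathbf 1\{m\in S_\tau\}/C=1/M+\chi_\tau$. The permutations, $m$, $J$ and $S_0,\dots,S_{\tau-1}$ determine $e_\tau$. Given them, $\chi_\tau$ has mean zero and variance at most $1/M$, so the terms $\chi_\tau e_\tau$ are orthogonal. Since $\sum_{\tau<T}\mathbb Ee_\tau^2=T\,\mathbb Ee_t^2$, we get

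$$\theta_i\le\Big(1+\frac TM+\sqrt{\frac TM}\Big)\|e_t\|_{\rm rms}\le\frac K2\Big(2\gamma\|v_{t,i}\|_{\rm rms}+\frac{2G}{\sqrt n}\Big).$$

Taking the Euclidean norm over $i$ proves the claim. ∎

Combining (11), (12) and (14) gives

$$\gamma\sum_i\mathbb ED_m(x^i)\le2U^2+4Z^2\le6Z^2.\tag{15}$$

We will also use the following expansion, valid for $k\le n$:

$$\mathbb E\|x^k\|^2=r^2-2\gamma\sum_{i<k}\mathbb E\langle b+\xi_i+d_i,x^i\rangle+\gamma^2\sum_{i<k}\mathbb E\|\nabla_i\|^2.\tag{16}$$

### C.2 One communication round

**Lemma 4.** We have $\mathbb E\|x_{t+1}\|^2\le r^2-\frac\alpha2Z^2+265\,\alpha N^2$.

*Proof.* We first compare the end of the pass with its earlier iterates, a device used by Shamir and Zhang (2013). Let $w_j:=\|x^n-x^j\|_{\rm rms}$ and $W^2:=\frac1n\sum_jw_j^2$. Telescoping gives

$$w_j^2=2\gamma\sum_{i>j}\mathbb E\langle\nabla_i,x^j-x^i\rangle+\gamma^2\sum_{i\ge j}\mathbb E\|\nabla_i\|^2.$$

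For $i>j$, we bound the three parts of $\nabla_i$ separately:

$$\mathbb E\langle b,x^j-x^i\rangle\le\sigma_*(w_i+w_j),\qquad\mathbb E\langle\xi_i,x^j-x^i\rangle\le2s_*\theta_i,$$

$$\mathbb E\langle d_i,x^j-x^i\rangle\le\mathbb ED_m^{\pi^i}(x^j)\le2\,\mathbb ED_m(x^j)+L\theta_i^2.$$

The second bound uses (13). The third uses convexity, nonnegativity and (14). Average over $j$ and apply (11), (12) and (15):

$$W^2\le2NW+8NZ+24Z^2+8Z^2+Z^2\le2ZW+41Z^2.$$

Thus $W\le(1+\sqrt{42})Z\le7.5Z$.

By (16) with $k=n$, together with (11)–(13),

$$\begin{aligned}\mathbb E\|x^n+hb\|^2+h^2\sigma_*^2&\le r^2-2U^2+4NZ+Z^2+2\gamma\sum_i\mathbb E\langle b,x^n-x^i\rangle+2N^2\\&\le r^2-2(Z-N)^2+4NZ+Z^2+2NW+2N^2\\&\le r^2-Z^2+23NZ\\&\le r^2-\tfrac12Z^2+265N^2.\end{aligned}$$

Finally, Cauchy–Schwarz gives $(\sqrt p\,\sigma_*+\|\bar d\|_{\rm rms})^2\le(1+p)(\sigma_*^2+\mathbb E\|\bar d\|^2)$. Since $(1+p)\eta\le h$, Lemma 2 yields

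$$\mathbb E\|x_{t+1}\|^2\le(1-\alpha)r^2+\alpha\big(\mathbb E\|x-h\bar d\|^2+h^2\sigma_*^2\big).$$

The identity $x-h\bar d=x^n+hb$ completes the proof. ∎

### C.3 From local progress to global progress

**Lemma 5.** Let $\Gamma:=\max_{k\le n}\|x^k\|_{\rm rms}$. Then $\Gamma\le r+4Z$. If $Z\le r/10$, then $\mathbb E\|x^k\|^2\ge\frac23r^2$ for all $k\le n$.

*Proof.* Each $\langle d_i,x^i\rangle$ is nonnegative, and $2U^2+4NZ\le4Z^2$. So (16) and (11)–(13) give

$$r^2-2Z\Gamma-4Z^2\le\mathbb E\|x^k\|^2\le r^2+2Z\Gamma+5Z^2.$$

The upper bound implies $\Gamma\le Z+\sqrt{r^2+6Z^2}\le r+4Z$. If $Z\le r/10$, the lower bound is at least $(1-0.28-0.04)r^2$. ∎

The next lemma bounds the disagreement between clients in terms of their own trajectory. Patel et al. (2026) use a self-bounding argument of this kind for Local SGD.

**Lemma 6.** For $1\le k\le n$, let

$$\Phi_k:=\gamma\sum_{i<k}\mathbb ED(x^i),\qquad Y_k:=\gamma\delta\sum_{1\le i<k}\|x^i\|_{\rm rms}.$$

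Then $\Phi_k\le10Z^2+8Y_k^2$.

*Proof.* Let $V_i:=\mathbb E\|x^i-y^i\|^2$ and $V:=\max_{i<k}V_i$. Note that $V_0=0$ and that $y^i$ is the conditional mean of $x^i$ given $(\omega,t)$. In particular, $\|y^i\|_{\rm rms}\le\|x^i\|_{\rm rms}$ and $\mathbb ED_m(y^i)=\mathbb ED(y^i)\le\mathbb ED(x^i)$.

The function $\psi_m:=D-D_m$ satisfies $\|\nabla\psi_m(z)\|\le\delta\|z\|$ and $\mathbb E\psi_m(y^i)=0$. Integrating along the segment from $y^i$ to $x^i$ gives

$$\mathbb E\psi_m(x^i)\le\delta\,\mathbb E\Big[\frac{\|x^i\|+\|y^i\|}2\,\|x^i-y^i\|\Big]\le\delta\|x^i\|_{\rm rms}\sqrt{V_i}.$$

With (15), this shows

$$\Phi_k\le6Z^2+Y_k\sqrt V.\tag{17}$$

A conditional mean minimizes mean squared distance, so $V_{i+1}\le\mathbb E\|x^{i+1}-y^i\|^2$. Expand the right side and use convexity, (13) and (14):

$$V_{i+1}\le V_i+2\gamma\big(\sigma_*\sqrt{V_i}+2s_*\theta_i+2\,\mathbb ED(x^i)+L\theta_i^2\big)+\gamma^2\mathbb E\|\nabla_i\|^2.$$

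Summing, and then applying (11), (12) and (17), we obtain

$$V\le2Z\sqrt V+17Z^2+4\Phi_k\le2(Z+2Y_k)\sqrt V+41Z^2.$$

Hence $\sqrt V\le4Y_k+8Z$. Now (17) gives $\Phi_k\le6Z^2+4Y_k^2+8Y_kZ\le10Z^2+8Y_k^2$. ∎

**Lemma 7.** If $f$ is $\mu$-strongly convex, then $Z^2\ge\frac\mu{2000}\min\{h,1/\ell\}\,r^2$.

*Proof.* Since $\ell\ge\mu$, the claim holds if $Z>r/10$. Assume $Z\le r/10$, so that the lower bound of Lemma 5 applies. By (3), one of three cases occurs.

*Every $f_m$ is $\mu$-strongly convex.* Then (15) gives $6Z^2\ge h\mu r^2/3$.

*We have $\ell=\mu+\delta^2/\mu$.* Take $k=\min\{n,\lceil\mu/(32\gamma\delta^2)\rceil\}$, with $k=n$ if $\delta=0$. By Cauchy–Schwarz and strong convexity,

$$Y_k^2\le\gamma(k-1)\delta^2\cdot\frac{2\Phi_k}\mu\le\frac{\Phi_k}{16}.$$

Lemmas 6 and 5 then give $20Z^2\ge\Phi_k\ge\gamma k\mu r^2/3$. It remains to note that $\gamma k\ge\frac1{32}\min\{h,1/\ell\}$.

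*We have $\ell=L$.* Take $k=\min\{n,\lceil1/(\gamma L)\rceil\}$. For $i<k$, (10) and (11) give $\|x^i-x\|_{\rm rms}\le N+\sqrt{i\gamma L}\,U\le Z$. By (9),

$$\mathbb ED(x)=\mathbb ED_m(x)\le2\,\mathbb ED_m(x^i)+LZ^2.$$

Average over $i<k$, and use (15) and $\gamma k\ge\min\{h,1/L\}$. This gives $\frac\mu2r^2\le13Z^2/\min\{h,1/L\}$. ∎

### C.4 Proof of Theorem 1(ii) and Corollary 1

Use the RR setting with fixed $t$. Lemmas 4 and 7 give

$$\mathbb E\|x_{t+1}\|^2\le\Big(1-\frac{\eta\mu_h}{4000}\Big)\mathbb E\|x_t\|^2+265\,\eta h\nu^2.$$

Unrolling proves Theorem 1(ii).

For the first entry of (4), apply part (i) with

$$h=\min\Big\{\frac1{2L},\sqrt{\frac{\mu\varepsilon}{2L\nu^2}}\Big\},\qquad\eta=\min\Big\{\frac1{2L},\frac{\mu\varepsilon}{9p\sigma_*^2}\Big\}.$$

For the second entry, apply part (ii) with

$$h=\min\Big\{\frac nL,\frac1\ell,\frac{\mu\varepsilon}{2c_2\nu^2}\Big\},\qquad\eta=\frac h{1+p}.$$

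For FedRR we have $p=0$. If $X=\nu^2/(\mu^2\varepsilon)\le\kappa$, the second choice gives (5). Otherwise, use the first choice of $h$ with $\eta=h$, for which $1/(\eta\mu)\lesssim\sqrt{\kappa X}$. ∎

### C.5 Proof of Theorem 2(ii)

Take $t$ uniform on $\{0,\dots,T-1\}$ and put $\Lambda:=B^2/(\alpha T)+265N^2$. Lemma 4 telescopes to

$$\mathbb E\|x_T\|^2+\frac{\alpha T}2Z^2\le B^2+265\,\alpha TN^2.$$

Thus $Z^2\le2\Lambda$. The same $K$ is admissible for every shorter horizon, so the same argument gives $\mathbb E\|x_\tau\|^2\le\alpha T\Lambda$ for all $\tau\le T$. Hence $r^2\le T\Lambda$, and Lemma 5 gives $\Gamma^2\le2r^2+32Z^2\le66T\Lambda$.

By Jensen's inequality, Lemma 6 and $Y_n\le h\delta\Gamma$,

$$\mathbb ED(\hat x_T)\le\frac{\Phi_n}h\le(20+528h^2\delta^2T)\frac\Lambda h.$$

Since $\Lambda/h=B^2/(\eta T)+265h\nu_K^2$, the proof is complete. ∎

## D Lower Bounds

Lemmas 8–11 assume the hypotheses of Theorem 3. Write $q_i(\lambda):=1-(1-\gamma\lambda)^i$.

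All examples have $x_*=0$. Their variable is either $v\in\mathbb R$, started at $B$, or $(u,v)\in\mathbb R^2$, started at $(0,B)$. We write $v_t$ for the last coordinate of $x_t$, and $v_t^i$ for that of the cohort average after $i$ local steps. By Jensen's inequality, an output whose last coordinate has mean at least $B/4$ has error greater than $\varepsilon$.

### D.1 Quadratic examples

**Lemma 8 (Stepsizes).** We have $\gamma\le2/L$, $\eta\le2h+4/L$ and $\max\{\eta,h\}>1/(2\mu T)$.

*Proof.* Let every loss be $\frac\lambda2v^2$, where $\mu\le\lambda\le L$. Then $v_{t+1}=(1-\alpha q_n(\lambda))v_t$.

The first two claims are immediate under (B). Under (A), we must have $0<\alpha q_n(\lambda)<2$. Since $n$ is even, the choice $\lambda=L$ forces $\gamma<2/L$. For $\lambda=L/2$ we then have $q_n(\lambda)\ge h\lambda/(1+h\lambda)$, which gives $\eta<2h+4/L$.

For the third claim, take $\lambda=\mu$ and note that $q_i(\mu)\le h\mu$. If $\max\{\eta,h\}\mu T\le\frac12$, then $v_t\ge B/2$ and $v_t^i\ge B/4$ for all $t\le T$. This is a contradiction. ∎

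**Lemma 9 (Client sampling).** We have $T\ge p\sigma_*^2/(2\mu^2\varepsilon)$.

*Proof.* Take $f_m^i(v)=\frac\mu2v^2+(-1)^m\sigma_*v$. The variables $\beta_t:=\frac{\sigma_*}C\sum_{m\in S_t}(-1)^m$ are independent, with mean zero and variance $p\sigma_*^2$.

Both $v_t^i$ and $v_{t+1}$ are affine combinations of $v_t$ and $-\beta_t/\mu$ with deterministic coefficients. So the output, which is $x_T$ under (A), has the form $z=aB-\sum_{t<T}a_t\beta_t/\mu$ with $a+\sum_ta_t=1$. Therefore

$$\varepsilon\ge\mathbb Ez^2\ge a^2B^2+\frac{(1-a)^2p\sigma_*^2}{\mu^2T}.$$

The first term forces $|a|<\frac14$, and the second then gives the claim. ∎

The next example uses rank-one clients, as in Patel et al. (2024). A convex counterpart of its conclusion, for plain averaging, appears in Patel et al. (2026).

**Lemma 10 (Curvature).** If $\alpha\le6$, then $T\ge\frac1{24}\min\{\kappa,\delta^2/\mu^2\}$.

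*Proof.* Let $\lambda:=\min\{L/2,\delta^2/\mu\}$, and suppose that $\lambda\ge12\mu T$. Take

$$f_m^i(x)=\frac\lambda2\langle a_m,x\rangle^2,\qquad a_m:=\big((-1)^m\sqrt{1-\mu/\lambda},\ \sqrt{\mu/\lambda}\big).$$

Then $\nabla^2f=\operatorname{diag}(\lambda-\mu,\mu)$ and $\|\nabla^2f_m-\nabla^2f\|=\sqrt{\mu(\lambda-\mu)}\le\delta$. So the problem lies in $\mathcal F$.

The local iterates are $x_{t,m}^i=x_t-q_i(\lambda)a_ma_m^\top x_t$, with $q_i(\lambda)\in[0,1]$. Hence

$$\mathbb Ev_{t+1}=\Big(1-\alpha q_n(\lambda)\frac\mu\lambda\Big)\mathbb Ev_t,\qquad\mathbb Ev_t^i=\Big(1-q_i(\lambda)\frac\mu\lambda\Big)\mathbb Ev_t.$$

The first factor is at least $1-\frac1{2T}$, and the second is at least $\frac12$. Thus all these means are at least $B/4$ for $t\le T$, a contradiction. ∎

### D.2 Drift without curvature dissimilarity

Piecewise quadratics are a standard way to turn noise into bias (Rajput et al., 2020; Glasgow et al., 2022; Cha et al., 2023). In our example, any movement in $u$ pushes $v$ upward. Neither averaging nor a server stepsize can cancel this push.

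**Lemma 11 (Drift).** We have $\varepsilon\gtrsim\min\{1,hL\}\min\{h,1/\mu\}\,\nu^2/\mu$.

*Proof.* Set

$$k:=\min\Big\{\frac n2,\Big\lfloor\frac1{8\gamma\mu}\Big\rfloor\Big\},\qquad w:=\gamma k,\qquad\lambda:=\frac14\min\Big\{L,\frac1w\Big\}.$$

Since $\gamma\le2/L\le1/(8\mu)$, we have $k\ge1$. Also $w\le1/(8\mu)$, and $w\ge1/(16\mu)$ unless $k=n/2$. Define

$$F(u,v):=\frac\mu2(u^2+v^2)+\frac12\big(\sqrt\lambda\,u-\sqrt\mu\,v\big)_+^2+\frac12\big(-\sqrt\lambda\,u-\sqrt\mu\,v\big)_+^2,$$

$$f_m^i(u,v):=F(u,v)+\big((-1)^m\sigma_*+(-1)^is_*\big)u.$$

Each loss is $\mu$-strongly convex. As $\lambda\ge\mu$, its smoothness constant is at most $\mu+2\lambda\le L$. We have $f=F$, the variances are $\sigma_*^2$ and $s_*^2$, and the curvature dissimilarity is zero. Differentiation shows that, at every point,

$$|\partial_uF|\le(\mu+2\lambda)|u|,\qquad\partial_vF\le2\mu v-\sqrt{\lambda\mu}\,|u|.\tag{18}$$

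*Movement in $u$.* Fix a client, a round and a window of steps $j,\dots,j+2k-1$ inside the pass. Let $u^l$ be the first coordinate of the local iterate, and let $H$ be the sum of $|u^l|$ over the window. For $j\le i<j+k$, put

$$R_i:=(-1)^mk\sigma_*+s_*A_i,\qquad A_i:=\sum_{l=i}^{i+k-1}(-1)^{\pi_m^l}.$$

The update rule and (18) give $\gamma|R_i|\le|u^i|+|u^{i+k}|+\gamma(\mu+2\lambda)H$. Summing over these $k$ values of $i$ and using $w(\mu+2\lambda)\le1$, we get $\gamma\sum_i|R_i|\le2H$. This holds for every starting point and every permutation, so the rest of the proof applies to both RR and SO.

The variable $A_i$ is symmetric, and Lemma 1 gives $\mathbb EA_i^2\ge k/2$. By Hoeffding (1963, Theorem 4), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb EA_i^4\le3k^2$, and Hölder's inequality yields

$$\mathbb E|A_i|\ge\frac{(\mathbb EA_i^2)^{3/2}}{(\mathbb EA_i^4)^{1/2}}\ge\sqrt{k/24}.$$

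By symmetry, $\mathbb E|R_i|\ge\max\{k\sigma_*,s_*\sqrt{k/24}\}\ge k\nu/5$. Therefore $\mathbb EH\ge\gamma k^2\nu/10$.

*The push in $v$.* By (18), each local step satisfies $v^{l+1}\ge(1-2\gamma\mu)v^l+\gamma\sqrt{\lambda\mu}\,|u^l|$. Moreover, $(1-2\gamma\mu)^{2k}\ge1-4w\mu\ge\frac12$. Unroll this inequality and keep the terms $|u^l|$ from the last $2k$ steps only. For $0\le i\le n$, we obtain

$$\mathbb Ev_t^i\ge(1-2\gamma\mu)^i\,\mathbb Ev_t+P\,\mathbf 1\{i\ge2k\},\qquad P:=\frac{\sqrt{\lambda\mu}\,w^2\nu}{20}.\tag{19}$$

*The server iterates.* Let $q:=q_n(2\mu)\le\min\{1,2h\mu\}\le16w\mu$ and $\underline v:=P/(16w\mu)$. Since $v_{t+1}=(1-\alpha)v_t+\alpha v_t^n$ and $P\ge q\underline v$, (19) implies

$$\mathbb Ev_{t+1}-\underline v\ge(1-\alpha q)(\mathbb Ev_t-\underline v).$$

Suppose first that $\alpha q\le1$. This always holds under (B), because $\alpha q\le\min\{\alpha,2\eta\mu\}$. By induction, $\mathbb Ev_t\ge\min\{B,\underline v\}$ for all $t$. Then (19) gives $\mathbb Ev_t^i\ge\frac12\min\{B,\underline v\}$ for $i<2k$. The same bound holds for $2k\le i<n$, since in that case $k<n/2$ and so $P\ge\underline v$.

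If instead $\alpha q>1$, we are under (A), and at least one of $\mathbb Ev_T$ and $\mathbb Ev_{T+1}$ is at least $\underline v$.

In both cases $\varepsilon\ge\frac14\min\{B^2,\underline v^2\}$. Since $\varepsilon<B^2/16$,

$$\varepsilon\ge\frac{\underline v^2}4=\frac{\min\{wL,1\}\,w\nu^2}{16\cdot320^2\,\mu}.$$

The claim follows from $w\ge\min\{h/2,1/(16\mu)\}$ and $L\ge16\mu$. ∎

### D.3 Proof of Theorem 3

If $hL\le1$, Lemma 8 gives $1/(2\mu T)<6/L$, so $T>\kappa/12$. Together with Lemma 9, this shows that $T$ is at least a constant times the first entry of (4).

If $hL>1$, Lemma 8 gives $\alpha\le6$ and

$$\frac1{12\mu T}<h\le\frac{2n}L.\tag{20}$$

Thus $T>\kappa/(24n)$. Lemma 10 and $T\ge1$ give $T\gtrsim\ell/\mu$. Lemma 11 and (20) give $\varepsilon\gtrsim\nu^2/(\mu^2T)$. So $T$ is at least a constant times the second entry of (4).

If $\eta=h$, then $\alpha=1$ and (20) holds whatever the value of $hL$. As before, $T\gtrsim\kappa/n+\ell/\mu$. Lemma 11 now gives

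$$\varepsilon\gtrsim\min\Big\{1,\frac\kappa T\Big\}\frac{\nu^2}{\mu^2T},$$

which yields the last term of (5). ∎

### D.4 Proof of Corollary 2

Let $a\le1/16$ be a small positive absolute constant. Set $\mathcal E':=\min\{LB^2,\mathcal E\}$, $\mu:=a\mathcal E'/B^2$ and $\varepsilon:=B^2/17$. Then $L\ge16\mu$.

The first entry of (6) shows that $\kappa\ge T/(2a)$ or $p\sigma_*^2/(\mu^2\varepsilon)\ge T/(4a^2)$. The second entry shows that at least one of the following holds:

$$\frac\kappa n\ge\frac T{3a},\qquad\frac{\delta^2}{\mu^2}\ge\frac T{9a^2},\qquad\frac{\nu^2}{\mu^2\varepsilon}\ge\frac T{9a^2}.$$

If $\ell=L$, the minimum in (4) is its first entry. Otherwise $\ell/\mu\ge\delta^2/\mu^2$. Either way, $\mathcal T\ge T/(3a)$.

For small enough $a$, Theorem 3 therefore provides a problem in $\mathcal F$ with $\mathbb E\|z\|^2>B^2/17$. On this problem, strong convexity gives $\mathbb Ef(z)-f_*\ge a\mathcal E'/34$.

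For (7), repeat the argument with $\delta=0$ and with $\mathcal E'$ equal to the right side of (7). Then $X=\nu^2/(\mu^2\varepsilon)\ge T/a^2$ and $\kappa X\ge T^2/a^3$. Hence $\mathcal T_0\ge T/a$, and the same conclusion follows. ∎
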